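# Smoothing Penalty Functions without False Limits: The Least Order of Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for smoothed exact penalty functions usually concern global minimizers, while smooth solvers return local ones. We call a feasible point a false limit if local minimizers of the penalty functions converge to it although no B-stationary point lies near it. We consider preassigned sequences of differentiable penalty terms that enforce the constraints in the limit, and find the least order of derivatives of the data that they must use to exclude false limits. For analytic problems with an error bound of order $p$, with at least two variables and seven inequality constraints, this order is $0$ if $p>1/2$ and $\lfloor 1/p\rfloor$ if $p\le 1/2$. Moreover, every such sequence that uses only constraint values has a false limit on one of eight linear programs with a single complementarity constraint. The upper bound for $p\le1/2$ comes from a new smoothing of the $l_p$ penalty function, defined by an integral. We also give a penalty algorithm based on it. No claim is made about computational cost.

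## Keywords

Penalty Function, Smoothing Method, B-Stationary Point, Error Bound, Complementarity Constraints

## 1. Introduction

This paper concerns the problem

$$(P)\quad \begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_j(x)\le 0,\quad j=1,\dots,m,\end{array}\tag{1}$$

where $f,g_j:\mathbb R^n\to\mathbb R$ are smooth and the feasible set $\Omega$ is nonempty. With $t^+=\max\{t,0\}$, its $l_p$ penalty function is

$$L_p(x,\beta)=f(x)+\beta V(x)^p,\qquad V(x)=\sum_{j=1}^m g_j(x)^+,\qquad 0<p\le1.\tag{2}$$

The case $p=1$ goes back to Zangwill [1]. Smaller exponents serve degenerate problems. We say that an *error bound of order $p$* holds on a compact set $X$ if, for some $\kappa>0$,

$$\operatorname{dist}(x,\Omega)\le\kappa V(x)^p\qquad(x\in X).\tag{3}$$

Since (2) is not differentiable, it is usually smoothed. [2] and [3] treated $p=1$, and [4] and [5] treated lower order penalties. Liu [6] unified several constructions in the family

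$$f(x)+\Big[r\sum_{j=1}^m\psi\big(\beta^{1/p}g_j(x)/r\big)\Big]^p,\tag{4}$$

and proved that, with suitable updates of $\beta$ and $r$, its approximate global minimizers accumulate only at solutions of $(P)$.

The purpose of smoothing, however, is to use Newton-type methods, which can only be expected to find local minimizers. One would like their limits to be at least *B-stationary*. A point $x^*\in\Omega$ is B-stationary if $\nabla f(x^*)^Td\ge0$ for all $d$ in the Bouligand tangent cone of $\Omega$ at $x^*$. Equivalently, $f(y)\ge f(x^*)-o(\|y-x^*\|)$ for $y\in\Omega$.

This question has been studied mostly for programs with complementarity constraints (MPCC), whose stationarity concepts are described in [7]. [8] and [9] obtained B-stationary limits of penalty methods under linear independence and further nondegeneracy conditions. [10], [11] and [12] used explicit changes of the complementarity branch, and [10] and [11] gave examples in which particular methods fail. B-stationarity can also be reached through exact projections onto $\Omega$ [13], or through suitable parametrizations of $\Omega$ [14]. To our knowledge, it was not known whether a better choice of smooth penalty term could remove the failures.

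We answer this question for preassigned sequences of differentiable penalty terms that enforce the constraints in the limit. The precise definitions are in Section 4.

- Every such sequence that uses only constraint values fails on one of eight linear MPCC in two variables. Along a subsequence, it has local minimizers that converge to the worst feasible point (Theorem 4.1).
- Consider analytic problems $(P)$ with $n\ge2$, $m\ge7$ and an error bound of order $p$ on compact sets. We want all feasible limits of local minimizers to lie in the closure of the set of B-stationary points. The least order of derivatives that achieves this is $0$ for $p>1/2$ and $\lfloor1/p\rfloor$ for $p\le1/2$ (Theorem 4.2).
- A new smoothing with derivatives of order $k\ge1$, where $(k+1)p>1$, gives an algorithm whose accumulation points are B-stationary. It needs a feasible start, bounded iterates, a bound on the derivatives of order $k+1$, and (3), but no other constraint qualification (Theorem 3.1).

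The new smoothing combines two known devices. One is the use of Taylor majorants, as in the moving balls method [15] and in tensor envelopes [16]. The other is the logarithmic integral used in local entropy smoothing [17]. The exponent $1/2$ is also known to be critical for the existence of multipliers [18].

**Remark 1** Sections 2 and 3 also cover an MPCC, that is, $(P)$ with extra constraints $0\le G_i(x)\perp H_i(x)\ge0$. We then append $\pm G_i,\pm H_i$ to the vector $g$, and add

$$(-G_i)^++(-H_i)^++\min\{G_i,H_i\}^+$$

to $V$. In both cases $V(x)=v(g(x))$, where $v$ is Lipschitz and nondecreasing in each component.

## 2. Smoothing the $l_p$ Penalty Function with Derivatives

Fix an integer $k\ge1$, suppose that the data are of class $C^{k+2}$, and put

$$s=(k+1)p,\qquad \gamma=p^2/(2k).$$

Let the kernel $\psi$ have the following properties:

(a1) $\psi$ is nondecreasing and of class $C^2$, with $\psi'$ and $\psi''$ bounded;

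(a2) $\psi(t)-t^+$ is nonnegative and bounded.

Two examples from [6] are $\log(1+e^t)$ and $(t+\sqrt{t^2+4})/2$. Define

$$v_r(u)=r+r\sum_j\psi(u_j/r).$$

For an MPCC, each term $\min\{a,b\}^+$ of $v$ is smoothed by $r\psi\big(-\log\frac{e^{-a/r}+e^{-b/r}}2\big)$. In both cases $v_r$ is nondecreasing in each component, and for some constant $A$,

$$v+r\le v_r\le v+Ar,\qquad\|\nabla v_r\|\le A,\qquad\|\nabla^2v_r\|\le A/r.\tag{5}$$

Write $d=y-x$. For $h=f$ or $h=g_j$, and a parameter $M>0$, let

$$\hat h(x,y)=\sum_{i=0}^k\frac1{i!}D^ih(x)[d]^i+M\|d\|^{k+1}.$$

With $\chi(t)=t^{k+1}/(1-t^2)$, set

$$W(x,y)=\hat f(x,y)+\beta\,v_r(\hat g(x,y))^p+\beta\chi(\|d\|).$$

The new smooth penalty function is

$$S(x)=S(x,\beta,r,M)=-r^2\log\int_{\|y-x\|<1}e^{-W(x,y)/r^2}\,dy.\tag{6}$$

In place of global minimization we use the test

$$\|\nabla S(x)\|^2-r^2\Delta S(x)\le r^p,\tag{7}$$

where $\Delta$ is the Laplacian. Every local minimizer of $S$ passes this test. So does every sufficiently accurate second-order stationary point.

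Let $J(x)$ list the values $g_j(x)$ and all partial derivatives of $f$ and the $g_j$ of orders $1,\dots,k$ at $x$. For a compact set $X$, let $M_X\ge1$ bound $\|D^{k+1}h\|/(k+1)!$ for $h=f,g_j$ at all points within distance $1$ of $X$. Below, $C$ denotes constants that may change from line to line. They may depend on the data, $X$, $k$, $p$ and $\psi$, but not on $\beta$, $r$ or $M$.

**Proposition 2.1** *The function $S$ is of class $C^2$, and $S(x)-f(x)$ is a differentiable function of $J(x)$. For each compact $X$ there are $C$ and $r_0>0$ such that the following properties hold for $x\in X$, $\beta\ge1$, $M\ge M_X$ and $0<r\le r_0$.*

(b1) $S(x)\ge\min_{\|y-x\|\le1}\{L_p(y,\beta)+\beta\|y-x\|^{k+1}\}-Cr^2$.

(b2) *If $\|y-x\|\le1/2$, then* $S(x)\le L_p(y,\beta)+C\beta M(\|y-x\|^s+r^p)$.

(b3) *If $x$ satisfies (7), then* $L_p(x,\beta)\le S(x)+C\beta Mr^\gamma$.

**Proof.** We have $v_r\ge r$, the function $\|d\|^{k+1}$ is $C^2$, and $e^{-\beta\chi(\|d\|)/r^2}$ vanishes to infinite order at $\|d\|=1$. Hence the integrand in (6), extended by zero, is $C^2$ in $(x,y)$. It is also $e^{-f(x)/r^2}$ times a $C^2$ function of $(J(x),d)$. This proves the first assertion.

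Take $r_0\le1/4$. By Taylor's theorem,

$$h(y)\le\hat h(x,y)\le h(y)+2M\|d\|^{k+1}.$$

Together with (5) and the subadditivity of $t^p$, this gives

$$W(x,y)\ge L_p(y,\beta)+\beta\|d\|^{k+1}\qquad(\|d\|<1),\tag{8}$$

$$W(x,y)\le L_p(y,\beta)+C\beta M(\|d\|^s+r^p)\qquad(\|d\|\le3/4).\tag{9}$$

For $y,y'$ within distance $1$ of $X$ we also have

$$|L_p(y,\beta)-L_p(y',\beta)|\le C\beta\|y-y'\|^p.\tag{10}$$

Property (b1) follows from (8). For (b2), restrict the integral to the ball of radius $r$ about $y$, and use (9), (10) and $r^2\log(1/r)\le r^p$.

We turn to (b3). Let $\mathbb E$ denote expectation in $y$ under the probability density proportional to the integrand in (6). All expectations below are finite, because this density vanishes to infinite order at $\|d\|=1$. Differentiating (6) twice gives

$$\mathbb E\|\nabla_xW\|^2=\|\nabla S\|^2-r^2\Delta S+r^2\,\mathbb E\,\Delta_xW.\tag{11}$$

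We first bound the left side from below. When the Taylor polynomial is differentiated in $x$ with $y$ fixed, the sum telescopes. Thus

$$-d^T\nabla_x\hat h=(k+1)M\|d\|^{k+1}-\frac1{k!}D^{k+1}h(x)[d]^{k+1}\ge0.$$

Since $v_r^p$ is nondecreasing in each component, we get $-d^T\nabla_xW\ge\beta\|d\|\chi'(\|d\|)$. Therefore

$$\|\nabla_xW\|\ge\beta\chi'(\|d\|).\tag{12}$$

We next bound $\Delta_xW$. The first and second $x$-derivatives of $\hat h$ are $O(M)$. By (5), the first and second derivatives of $v_r^p$ are $O(r^{p-2})$. Moreover,

$$\chi''(t)+(n-1)\chi'(t)/t\le C(1+\chi'(t)^2).$$

Indeed, the left side is bounded near $0$ and is $O((1-t)^{-3})$ near $1$, where $\chi'(t)^2$ has order $(1-t)^{-4}$. Hence

$$\Delta_xW\le C\beta\big(M^2r^{p-2}+\chi'(\|d\|)^2\big).\tag{13}$$

Put $E=\mathbb E\,\chi'(\|d\|)^2$. From (7) and (11)-(13),

$$\beta^2E\le r^p+C\beta M^2r^p+C\beta r^2E.$$

If $r_0$ is small, this yields $E\le CM^2r^p$. Since $\chi'(t)\ge t^k$, Markov's inequality shows that at least half of the integral in (6) comes from the region

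$$\|d\|\le\eta:=(2CM^2r^p)^{1/(2k)}.$$

In this region $W\ge L_p(x,\beta)-C\beta\eta^p$, by (8) and (10). Hence $S(x)\ge L_p(x,\beta)-C\beta\eta^p-Cr^2$. As $\eta^p\le CMr^\gamma$, property (b3) follows. □

By (b2) and (b3), every $x\in X$ that passes the test (7) satisfies

$$L_p(x,\beta)\le L_p(y,\beta)+C\beta M\big(\|y-x\|^s+r^\gamma\big)\qquad(\|y-x\|\le1/2).\tag{14}$$

Thus a test at one point controls $L_p$ on a ball whose radius does not shrink with $r$.

## 3. A Smooth Penalty Algorithm and Its Limit Points

Throughout this section we assume that $s=(k+1)p>1$.

**Algorithm 3.1**

Step 0. Choose $x^0\in\Omega$ and $M\ge1$. Set $\beta_1=1$ and $\nu:=1$.

Step 1. Put $r_\nu=2^{-\nu^2}$ and $S=S(\cdot,\beta_\nu,r_\nu,M)$. Find $x^\nu$ that satisfies (7) and $S(x^\nu)\le S(x^0)$.

Step 2. Put

$$\beta_{\nu+1}=\begin{cases}\beta_\nu,&\text{if }V(x^\nu)\le1/\nu;\\2\beta_\nu,&\text{otherwise.}\end{cases}$$

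Step 3. Set $\nu:=\nu+1$ and go to Step 1.

Step 1 is solvable if $f$ is bounded below and $M$ is a valid choice of $M_X$ for every $X$. In that case $S$ is bounded below by (8), and a minimizer of $S(x)+\varepsilon\|x-x^0\|^2$ is acceptable for small $\varepsilon$. If $f$ is also coercive, then (8) and (b2) show that the iterates are bounded.

**Lemma 3.1** *Suppose that (3) holds on a compact set $X$. Let $x^\nu\in X$ satisfy (7) with parameters $\beta_\nu\to\infty$, $r_\nu\to0$ and $M_\nu\ge M_X$. Put $\delta_\nu=\operatorname{dist}(x^\nu,\Omega)$. If $M_\nu\delta_\nu^{s-1}\to0$, then $V(x^\nu)^p\le CM_\nu r_\nu^\gamma$ for all large $\nu$.*

**Proof.** Apply (14) with $y$ a feasible point nearest to $x^\nu$, and divide by $\beta_\nu$. We get

$$V(x^\nu)^p\le C\big(\beta_\nu^{-1}+M_\nu\delta_\nu^{s-1}\big)\delta_\nu+CM_\nu r_\nu^\gamma.$$

By (3), the first term on the right is eventually at most $V(x^\nu)^p/2$. □

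**Theorem 3.1** *Suppose that Algorithm 3.1 generates points $x^0,x^1,\dots$ in a compact set $X$, and that $M\ge M_X$. Then:*

1) *Every accumulation point $x^*$ is feasible.*

2) *If $\{\beta_\nu\}$ is bounded, then $x^*$ is B-stationary. More precisely, for some $c>0$,*
$$f(y)\ge f(x^*)-c\|y-x^*\|^s\qquad(y\in\Omega,\ \|y-x^*\|<1/2).\tag{15}$$

3) *If (3) holds on $X$, then $\{\beta_\nu\}$ is bounded.*

**Proof.** If $\{\beta_\nu\}$ is bounded, Step 2 gives $V(x^\nu)\le1/\nu$ for large $\nu$. Otherwise $\beta_\nu\to\infty$. By (b3), Step 1 and (b2),

$$L_p(x^\nu,\beta_\nu)\le f(x^0)+C\beta_\nu Mr_\nu^\gamma.$$

Dividing by $\beta_\nu$, we again get $V(x^\nu)\to0$. This proves 1).

For 2), use $f(x^\nu)\le L_p(x^\nu,\beta_\nu)$ and pass to the limit in (14) with $y\in\Omega$ fixed. This gives (15), which implies B-stationarity because $s>1$.

For 3), suppose that $\beta_\nu\to\infty$. Since $V(x^\nu)\to0$, the error bound gives $\delta_\nu\to0$. Lemma 3.1 then shows that $V(x^\nu)\le1/\nu$ for all large $\nu$. So $\beta_\nu$ is eventually constant, a contradiction. □

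For analytic data we use three known facts. Here "definable" means definable in the o-minimal structure $\mathbb R_{\rm an}$. This structure contains the semialgebraic functions and the restrictions of analytic functions to closed balls, and it is closed under partial minimization and maximization.

(F1) On each compact set, (3) holds for some $p\in(0,1]$. This is the Łojasiewicz inequality [19].

(F2) For each definable function $\omega(x,t)$ there is a finite set of exponents with the following property. For every $x$, either $\omega(x,t)=0$ for all small $t>0$, or $\omega(x,t)/t^e$ has a finite nonzero limit as $t\to0^+$ for some $e$ in the set [19].

(F3) For $x^*\in\Omega$ there are $c>0$ and $\vartheta\in[0,1)$ such that $\|\xi\|\ge cV(x)^\vartheta$ for every infeasible $x$ near $x^*$ and every limiting subgradient $\xi$ of $V$ at $x$ [20].

**Theorem 3.2** *Let the data be analytic and let $X$ be compact. There are $p$ and $k_0$, depending on the data and $X$, with the following property. If $k\ge k_0$, $M\ge M_X$ and the points of Algorithm 3.1 stay in $X$, then every accumulation point is a local minimizer of the constrained problem.*

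**Proof.** Choose $p$ by (F1). For feasible $x$ in a closed ball containing $X$, and $0<t\le1$, the function

$$\omega(x,t)=f(x)-\min\{f(y):y\in\Omega,\ \|y-x\|\le t\}$$

is definable. Choose $k_0$ so that $(k_0+1)p$ exceeds $1$ and all its exponents in (F2). By Theorem 3.1, $0\le\omega(x^*,t)\le ct^s$ for small $t$. Hence $\omega(x^*,t)=0$ for small $t$. □

## 4. The Least Order of Derivatives

Fix the numbers of variables and constraints. A *penalty rule of order $k\ge0$* is a sequence of differentiable functions $\Phi_\nu$, chosen independently of the problem. It assigns to each problem the functions

$$F_\nu(x)=f(x)+\Phi_\nu(J(x)).$$

For $k=0$ we have $J(x)=g(x)$. We do not assume that $\Phi_\nu$ is separable, monotone or convex. The rule is *consistent* on a problem if:

(c1) $\limsup_\nu F_\nu(x)\le f(x)$ for every $x\in\Omega$;

(c2) whenever $x^\nu\to x$ and $F_\nu(x^\nu)\le c$ along a subsequence, we have $x\in\Omega$ and $f(x)\le c$.

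The quadratic penalty is a consistent rule of order $0$. So is (4), for any positive kernel of [6] and any sequences $\beta_\nu\to\infty$, $r_\nu\to0$.

A point $x^*\in\Omega$ is a *false limit* if some neighborhood of it contains no B-stationary point, and yet local minimizers of $F_\nu$ converge to $x^*$ along a subsequence.

For the lower bound we build a cycle of problems in which neighbors cannot be distinguished along a line. Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$.

**Lemma 4.1** *Let $k\ge0$ and $N=k+2$. There are problems $(P_i)$ on $\mathbb R^2$ with objective $f(x)=-x_1-x_2$, and vectors $w_i$, both indexed modulo $2N$, with the following properties.*

1) *Each constraint function is a constant plus a homogeneous polynomial of degree $k+1$. For $k\ge1$ there are seven inequalities. For $k=0$ there are five inequalities and one complementarity constraint.*

2) *The lists $J(x)$ of $(P_{i-1})$ and $(P_i)$ coincide on the line $\mathbb Rw_i$.*

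3) *The feasible set of $(P_i)$ is $\{te:0\le t^{k+1}\le1\}$, where $e=e_1$ for odd $i$ and $e=e_2$ for even $i$. An error bound of order $1/(k+1)$ holds on every compact set.*

4) *The vectors $w_i,w_{i+1}$ are linearly independent, and $e$ lies in the open cone*
$$K_i=\{aw_i-bw_{i+1}:a,b>0\}.$$

**Proof.** For $j=0,\dots,N$ put

$$\pi_j(x)=(-1)^j\binom Nj\big(x_2-(j+1)x_1\big)^{k+1}.$$

The $N$th difference of a polynomial of degree at most $N-1$ is zero, so $\sum_{j=0}^N\pi_j=0$. No $\pi_j$ vanishes at $e_1$ or $e_2$. On the line spanned by $(1,j+1)$, the polynomial $\pi_j$ vanishes together with its derivatives up to order $k$.

For $l=1,2$ and $j=0,\dots,N$, define

$$Q_{l,j}=\sum_{i=1}^j\Big(\pi_i-\frac{\pi_i(e_l)}{\pi_0(e_l)}\pi_0\Big).$$

Then $Q_{l,j}(e_l)=0$ and $Q_{l,0}=Q_{l,N}=0$. For $j=1,\dots,N$, we assign $w_i$ and two polynomials $q_1,q_2$ to $(P_i)$ as follows.

| $i$ | $w_i$ | $q_1$ | $q_2$ |
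|---|---|---|---|
| $2j-1$ | $(1,1)$ | $Q_{1,j-1}$ | $Q_{2,j}-\pi_j$ |
| $2j$ | $(1,j+1)$ | $Q_{1,j-1}+\pi_j$ | $Q_{2,j}$ |

Choose $\Lambda$ larger than all the numbers $|q_1(e_2)|$ and $|q_2(e_1)|$. The constraints of $(P_i)$ are

$$\pm x_1^kx_2\le0,\qquad\pm q_1(x)\le\Lambda x_2^{k+1},\qquad\pm q_2(x)\le\Lambda x_1^{k+1},\qquad(x_1+x_2)^{k+1}\le1.\tag{16}$$

For $k=0$, replace the first pair by $0\le x_1\perp x_2\ge0$. Then 1) holds.

From $(P_{2j-1})$ to $(P_{2j})$, both $q_1$ and $q_2$ change by $\pi_j$. From $(P_{2j})$ to $(P_{2j+1})$, they change by multiples of $\pi_0$. This includes $j=N$, because $Q_{l,N}=Q_{l,0}$. Hence 2) holds.

We prove 3) for odd $i$. For even $i$, exchange the roles of the two coordinates. The first constraints in (16) confine the feasible set to the axes, and give

$$V(x)\ge\min\{|x_1|,|x_2|\}^{k+1}.\tag{17}$$

Since $q_2(e_2)\ne0$, the only feasible point on the second axis is $0$. Since $q_1(e_1)=0$ and $|q_2(e_1)|<\Lambda$, the point $te_1$ is feasible exactly when $0\le t^{k+1}\le1$.

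For the error bound, put $\varepsilon=V(x)^{1/(k+1)}$. Choose $R\ge1$ and $c>0$ such that

$$|q_2(x)|-\Lambda x_1^{k+1}\ge c|x_2|^{k+1}\qquad\text{whenever }|x_2|>R|x_1|.$$

Together with (17), this gives $|x_2|\le C\varepsilon$ for all $x$. The last constraint then gives $x_1\le1+C\varepsilon$. If $k+1$ is even, it also gives $x_1\ge-1-C\varepsilon$. If $k+1$ is odd and $x_1<0$, then $V(x)\ge\Lambda|x_1|^{k+1}$. In all cases $\operatorname{dist}(x,\Omega)\le C\varepsilon$.

Finally, 4) follows from the identities $(j+1)(1,1)-(1,j+1)=je_1$ and $(1,j+1)-(1,1)=je_2$. □

For $\theta\in\{1,2\}$, let $(P_i^\theta)$ be $(P_i)$ with the same objective and with $g(x)$ replaced by $g(\theta x)$. Lemma 4.1 remains valid, with the feasible sets divided by $\theta$. The only B-stationary point of $(P_i^\theta)$ is its solution $e/\theta$.

**Theorem 4.1 (Impossibility Theorem)** *Let $k\ge0$. If a penalty rule of order $k$ is consistent on the $4k+8$ problems $(P_i^\theta)$, then the origin is a false limit on at least one of them.*

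**Proof.** Fix $\nu$, and write $F_i^\theta$ for the penalty function of $(P_i^\theta)$. By Lemma 4.1 1), the list $J^\theta$ of $(P_1^\theta)$ satisfies

$$J^\theta(x)=J^1(0)+\theta^{k+1}\big(J^1(x)-J^1(0)\big).$$

By the chain rule, $\nabla F_1^\theta(0)=\nabla f+\theta^{k+1}\zeta$, where $\zeta$ does not depend on $\theta$. Since $\nabla f\ne0$, we can choose $\theta\in\{1,2\}$ such that

$$\nabla F_1^\theta(0)\ne0.\tag{18}$$

We now minimize over the point and the problem at the same time. Let $(i,z)$ attain

$$\min\{F_i^\theta(z):1\le i\le2N,\ \|z\|\le1,\ z\notin K_i\}.\tag{19}$$

First, $z\ne0$. Indeed, all the values $F_i^\theta(0)$ are equal, by Lemma 4.1 2). If $z=0$, the origin would minimize $F_1^\theta$ on the part of the unit disc outside $K_1$. That part contains the two diameters along $w_1$ and $w_2$, which contradicts (18).

Second, we may assume that $z\notin\overline{K_i}$. If $z$ is on the boundary of $K_i$, there are two cases.

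- If $z=tw_i$ with $t>0$, then $F_{i-1}^\theta(z)=F_i^\theta(z)$. Also $z\notin\overline{K_{i-1}}$, since this cone is generated by $w_{i-1}$ and $-w_i$. We replace $i$ by $i-1$.
- If $z=-tw_{i+1}$ with $t>0$, then $F_{i+1}^\theta(z)=F_i^\theta(z)$. Also $z\notin\overline{K_{i+1}}$, since this cone is generated by $w_{i+1}$ and $-w_{i+2}$. We replace $i$ by $i+1$.

The new pair still attains (19). Consequently $z$ is an unconstrained local minimizer of $F_i^\theta$, provided that $\|z\|<1$.

Now let $\nu$ vary, and call these points $z^\nu$. Along a subsequence, $i$ and $\theta$ are constant and $z^\nu\to\bar z\notin K_i$. On this problem $F_\nu(z^\nu)\le F_\nu(0)$. By (c1) and (c2), $\bar z$ is feasible and $f(\bar z)\le0$. Thus $\bar z=te$ with $t\ge0$. Since $e\in K_i$, we must have $t=0$.

Hence the $z^\nu$ are eventually local minimizers, and they converge to the origin. The only B-stationary point is at distance at least $1/2$ from the origin. □

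For $k=0$, these are eight linear MPCC. On each of them the origin is the global *maximizer* of $f$ over the feasible set.

The next two lemmas give the matching upper bounds.

**Lemma 4.2** *Let $k\ge1$ and $(k+1)p>1$. Put $\beta_\nu=2^\nu$, $r_\nu=2^{-\nu^2}$ and $M_\nu=\nu$. Then $F_\nu=S(\cdot,\beta_\nu,r_\nu,M_\nu)$ is a rule of order $k$. It is consistent and has no false limit on any analytic problem $(P)$ or MPCC that has an error bound of order $p$ on every compact set.*

**Proof.** By Proposition 2.1 this is a rule of order $k$. For each compact $X$ we have $M_\nu\ge M_X$ eventually. Condition (c1) follows from (b2) with $y=x$.

For (c2), let $y^\nu$ attain the minimum in (b1) at $x^\nu$. Then

$$f(y^\nu)+\beta_\nu V(y^\nu)^p+\beta_\nu\|y^\nu-x^\nu\|^{k+1}\le c+o(1).$$

It follows that $y^\nu\to x$, $V(x)=0$ and $f(x)\le c$.

Now suppose that local minimizers $x^\nu$ converge to a false limit $x^*$ along a subsequence. They satisfy (14). We first estimate $\delta_\nu=\operatorname{dist}(x^\nu,\Omega)$.

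Put $\rho_\nu=\beta_\nu^{-1/(s-1)}$. For large $\nu$ we have $r_\nu^\gamma\le\rho_\nu^s$. So (14) gives a constant $C_1$ such that

$$V(x^\nu)^p-V(y)^p\le C_1M_\nu\rho_\nu/\beta_\nu\qquad(\|y-x^\nu\|\le\rho_\nu).$$

Let $\lambda_\nu=2C_1M_\nu/\beta_\nu$. The minimum of $V(y)^p+\lambda_\nu\|y-x^\nu\|$ on this ball is then attained at an interior point $y'$. If $V(y')>0$, then $V$ has a limiting subgradient $\xi$ at $y'$ with

$$pV(y')^{p-1}\|\xi\|\le\lambda_\nu.$$

By (F3) and $V(y')\le1$, we have $\|\xi\|\ge cV(y')$. Hence $V(y')^p\le C\lambda_\nu$, and this also holds if $V(y')=0$. The error bound now gives $\delta_\nu\le\rho_\nu+C\lambda_\nu$, so $M_\nu\delta_\nu^{s-1}\to0$. Lemma 3.1 and (3) improve the estimate to

$$\delta_\nu\le CM_\nu r_\nu^\gamma.$$

Let $z^\nu$ be a feasible point nearest to $x^\nu$, and put $Y=\{y\in\Omega:\|y-x^*\|\le1/4\}$. Fix a rational $\sigma\in(1,s]$. By (14) and the last estimate, there is a constant $C_2$ such that

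$$f(z^\nu)-f(y)-C_2\beta_\nu M_\nu\|y-z^\nu\|^\sigma\le C_2\beta_\nu M_\nu^2r_\nu^\gamma\qquad(y\in Y).\tag{20}$$

Choose a closed ball $B$ about $x^*$, of radius at most $1/8$, that contains no B-stationary point. For $t>0$ define

$$\omega(t)=\min_{z\in\Omega\cap B}\ \max_{y\in Y}\ \{f(z)-f(y)-\|y-z\|^\sigma/t\}.$$

The inner maximum is continuous in $z$. It is positive, because $z$ is not B-stationary and $\sigma>1$. So $\omega$ is positive and definable. By (F2), there is an exponent $a$ such that $\omega(t)\ge t^a$ for small $t$.

On the other hand, for $t_\nu=1/(C_2\beta_\nu M_\nu)$, inequality (20) gives

$$\omega(t_\nu)\le C_2\nu^22^{\nu-\gamma\nu^2}.$$

This is smaller than $t_\nu^a$ for large $\nu$, a contradiction. □

**Lemma 4.3** *Suppose that $(P)$ has $C^2$ data and an error bound of order $p>1/2$ on every compact set. Then every feasible limit of stationary points of $F_\nu=f+\frac\nu2\sum_j(g_j^+)^2$ is B-stationary.*

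**Proof.** Let stationary points $x^\nu$ converge to $x^*\in\Omega$. If infinitely many of them are feasible, then $\nabla f(x^*)=0$. So assume that they are all infeasible.

Let $y,z\in\Omega$ be near $x^*$. Their midpoint has violation at most $C\|y-z\|^2$. It is therefore within distance $C\|y-z\|^{2p}$ of $\Omega$. Put $y_0=y$, let $y_{l+1}$ be a feasible point nearest to $(z+y_l)/2$, and set $u_l=2^l(y_l-z)$. Then

$$\|u_{l+1}-u_l\|\le C2^{-l(2p-1)}\|u_l\|^{2p}.$$

Since $2p>1$, induction shows that, if $\|y-z\|$ is small,

$$\|u_l\|\le2\|y-z\|\le\tfrac12,\qquad\|u_l-(y-z)\|\le C\|y-z\|^{2p}\qquad(l\ge0).\tag{21}$$

Write $x=x^\nu$. For feasible $w$ near $x^*$, stationarity and Taylor's theorem give

$$\nabla f(x)^T(w-x)\ge\nu\sum_jg_j(x)^+\big(g_j(x)-C\|w-x\|^2\big)\ge\nu V(x)\Big(\frac{V(x)}m-C\|w-x\|^2\Big).$$

This is nonnegative whenever $\|w-x\|\le c\sqrt{V(x)}$, for a fixed $c>0$.

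Fix a feasible $y$ near $x^*$, and let $z$ be a feasible point nearest to $x$. Choose $l$ with $2^{-l}\le c\sqrt{V(x)}<2^{1-l}$. By (3),

$$2^l\|z-x\|\le CV(x)^{p-1/2}\to0.$$

Thus $2^l(y_l-x)=u_l+o(1)$, and we may take $w=y_l$ for large $\nu$. This gives $\nabla f(x)^Tu_l\ge-o(1)$. Passing to the limit with (21), we obtain

$$\nabla f(x^*)^T(y-x^*)\ge-C\|y-x^*\|^{2p}.$$

Hence $x^*$ is B-stationary. □

**Theorem 4.2 (Threshold Theorem)** *Let $n\ge2$.*

1) *Let $m\ge7$ and $0<p\le1$. Consider all analytic problems $(P)$ with an error bound of order $p$ on every compact set. A rule of order $k$ that is consistent and has no false limit on all these problems exists if and only if*
$$p>\tfrac12\qquad\text{or}\qquad k\ge\lfloor1/p\rfloor.$$

2) *Consider all analytic MPCC of a fixed size, with at least five inequalities and one complementarity constraint, that have an error bound of order $1$ on every compact set for the function $V$ of Remark 1. For this class, such a rule exists if and only if $k\ge1$.*

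**Proof.** In 1), existence follows from Lemma 4.3 if $p>1/2$. If $k\ge\lfloor1/p\rfloor$, then $k\ge1$ and $(k+1)p>1$, so existence follows from Lemma 4.2.

Conversely, let $p\le1/2$ and $k\le k':=\lfloor1/p\rfloor-1$. Then $k'\ge1$, and a rule of order $k$ is also a rule of order $k'$. The problems of Theorem 4.1 for $k'$ have an error bound of order $1/(k'+1)\ge p$. On compact sets they therefore have one of order $p$. We bring them to the required size by adding constraints $-1\le0$ and variables on which the data do not depend. Theorem 4.1 then gives a false limit.

In 2), existence is Lemma 4.2 with $k=p=1$. Nonexistence is Theorem 4.1 with $k=0$, where extra complementarity constraints can be taken as $0\le0\perp1\ge0$. □

## 5. Conclusions

For analytic problems with an error bound of order $p\le1/2$, no choice of kernel can remove false limits from a consistent differentiable penalty rule built from constraint values. Derivatives of order $\lfloor1/p\rfloor$ are necessary, and the smoothing (6) shows that they suffice.

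These results have two limitations. Evaluating (6) requires an $n$-dimensional integral, so the upper bound settles what information is needed and does not provide an efficient method. The lower bound concerns the existence of bad local minimizers for a preassigned sequence of penalty terms. It does not cover methods that adapt the penalty term to earlier iterates, such as multiplier methods. Both points remain for future work.
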